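# An exact bias–complexity tradeoff for the simple model of a catalytic prior in logistic regression

Claude

*Autonomous unpublished manuscript*

**A catalytic prior shrinks a large working model toward a simple model learned from the same data. We find the exact worst-case price of choosing that simple model from an arbitrary library. The setting is a correctly specified logistic regression with $p$ coefficients, $n$ observations, bounded signal strength, and a known covariate distribution. Suppose the library contains a model with description length $C$ and Kullback–Leibler bias $\Delta$. For sub-Gaussian covariates, $p\to\infty$, and $p/n\to0$, an explicit combination of catalytic posterior modes has predictive risk at most $(p/2n)\{1-e^{-2C/p}/(1+2n\Delta/p)+o(1)\}$. We also obtain the corresponding formula for centered Gaussian covariates, nonvanishing signal, and $n$ proportional to $p$. The predictor in that regime is built from a catalytic marginal likelihood and is not computationally practical. In both regimes, there are libraries for which no method does asymptotically better.**

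catalytic priors | synthetic data | oracle inequality | minimax risk | proportional asymptotics

A catalytic prior stabilizes a large working model by adding down-weighted synthetic responses drawn from a simpler one (1). A crude simple model pulls the fit toward the wrong place, while a flexible one passes its own noise to the synthetic data. Huang, Stein, Rubin, and Kou closed their article by asking how to balance these effects when the sample size and the dimension both grow.

We answer this question for logistic regression, in a worst-case sense. The candidate simple models form a library, which may contain sparse regressions, trees, or any other rules for assigning probabilities. Each has a complexity $C$, its description length in nats, and a bias $\Delta$, its Kullback–Leibler (KL) divergence from the truth. When $1\ll p\ll n$ and the covariates are sub-Gaussian, the best risk that these two numbers can guarantee is

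$$\frac{p}{2n}\left\{1-\frac{e^{-2C/p}}{1+2n\Delta/p}\right\}. \tag{1}$$

Here $p/2n$ is the risk of maximum likelihood in the working model. The simple model with the best guarantee therefore minimizes

$$C+\frac p2\log\Big(1+\frac{2n\Delta}{p}\Big). \tag{2}$$

The usual criterion for a model that predicts on its own is $C+n\Delta$. A model that only generates synthetic data pays logarithmically for its bias, because the working model can repair it.

For Gaussian covariates, we also solve the problem when $n/p$ has any positive limit. This includes $p>n$ and completely separated data.

> **Significance.** Regularizing with synthetic data requires a model to generate them, and searching for a good generator has a statistical cost. For logistic regression with known sub-Gaussian or Gaussian covariate laws, depending on the regime, we compute the exact worst-case exchange rate between that cost and the generator's accuracy.

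## Related Results

Li and Huang (2) proved minimax rates for the catalytic posterior mode. They also gave its exact proportional asymptotics with noninformative synthetic data or auxiliary data. Refs. 3 and 4 treat conjugate-prior modes, and ref. 5 treats posterior marginals. These works analyze specified priors and do not price the search for a generator. We use the mutual information formula of Barbier et al. (6) for priors with independent coordinates.

Eq. 1 joins two classical results. For small $C/p$ and $n\Delta/p$, it reduces to the resolvability bound $\Delta+C/n$ (7, 8). For $C=0$, it is the James–Stein and Pinsker risk (9, 10). Shrinkage toward several targets in Gaussian models is studied in refs. 11 and 12. In the Gaussian sequence model, the Bayesian analog of Eq. 1 follows from Stam's inequality (13) and is closely related to the single-crossing property (14). We know of no earlier sharp version for logistic regression.

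The proofs borrow several ideas: an auxiliary Gaussian observation (6, 15), Föllmer's drift (16), the reduction of a function of Gaussian variables to a few directions (17), and soft covering (18). The main additional step replaces real observations, one block at a time, by a simulated Gaussian observation of the coefficient vector.

## Generic Formulation

**Working Model.** The pairs $(x_i,y_i)$, $i\le n$, are independent copies of $(x,y)$, where

$$y\mid x\sim\text{Bernoulli}(\mu(x^\top\beta)),\qquad \mu(a)=1/(1+e^{-a}).$$

Write $f(y\mid a)$ for the Bernoulli$(\mu(a))$ mass function and $f_\beta(y\mid x)=f(y\mid x^\top\beta)$. The law of $x$ is known. After a linear change of variables, $\mathbb Exx^\top=I_p$, so $\|\beta\|$ is the signal strength. The loss of a conditional mass function $g$ is

$$\ell(g,\beta)=\mathbb E_x\,\mathrm{KL}\big(f_\beta(\cdot\mid x),\,g(\cdot\mid x)\big).$$

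The risk of a predictor is its expected loss. Predictors and estimators may be randomized.

**Library of Simple Models.** A library is a countable family of conditional mass functions $g_k$, fixed before the data are seen, with complexities $C_k$ satisfying $\sum_ke^{-C_k}\le1$. The bias of $g_k$ is $\Delta_k=\ell(g_k,\beta)$. The library may change with $p$, and its members need not belong to the working model.

**Catalytic Prior.** We use the population catalytic prior of ref. 1, with synthetic covariates drawn from the law of $x$. For a generator $g$ and weight $\tau$,

$$\pi(\theta\mid g,\tau)\propto\exp\big[-\tau\{A(\theta)-\theta^\top\mathbb E[x\,g(1\mid x)]\}\big],\qquad A(\theta)=\mathbb E\log(1+e^{x^\top\theta}).$$

Given a known bound $\|\beta\|\le R$, the *catalytic mode* maximizes the posterior density over $\|\theta\|\le R+1$. For $\tau=0$, it is the constrained maximum likelihood estimate.

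**Risk Curve in Proportional Dimension.** Fix $\gamma>0$. For $0\le u\le\gamma^2$, take independent $a\sim N(0,\gamma^2-u)$ and $Z\sim N(0,1)$, and draw $y\sim f(\cdot\mid a+\sqrt uZ)$. Put $\bar f_u(y\mid a)=\mathbb E_Zf(y\mid a+\sqrt uZ)$ and $r_u(y,a)=\partial_a\log\bar f_u(y\mid a)$, and define

$$\Psi(u)=\mathbb E\log\frac{f(y\mid a+\sqrt uZ)}{\bar f_u(y\mid a)},\qquad J(u)=\mathbb E\,r_u(y,a)^2 .$$

Thus $\Psi(u)$ is the loss when a variance $u$ of the linear predictor remains unexplained. Lemma 2.1 shows that $\Psi'=J/2$. For $u>\gamma^2$, extend $J$ as a constant and $\Psi$ linearly. Let

$$\mathcal I(t,v)=\min_{u>0}\Big\{t\Psi(u)+\tfrac12\Big(\log\frac vu+\frac uv-1\Big)\Big\}.$$

The minimizer $u(t,v)$ is the unique solution of $1/u=tJ(u)+1/v$. Both functions are set to zero at $v=0$.

For $n/p\to\delta$, define the continuous increasing function $\Gamma$ by $\Gamma(\mathcal I(\delta,v))=\Psi(u(\delta,v))$. The analog of Eq. 1 is

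$$\mathcal R_\gamma(c,\Delta)=\Gamma\Big(\min\big\{c+\mathcal I(\delta,\Psi^{-1}(\Delta)),\ \mathcal I(\delta,\gamma^2)\big\}\Big),\qquad c=C/p. \tag{3}$$

All of these functions depend on $\gamma$, which we show as a subscript when needed.

## Specification of the Catalytic Procedure

The procedure for $p\ll n$ learns the generator on one part of the sample and uses the rest as real data. Divide the sample into $B$ blocks of size $h=\lfloor n/B\rfloor$.

**Generating Synthetic Responses.** For each $k$ and each $\tau\in\{h,2h,\dots,B^2h\}$, predict observation $i+1$ by the catalytic mode based on $(g_k,\tau)$ and the first $i$ observations. Mix these predictors by Bayes' rule, starting from weights proportional to $e^{-C_k}/B^2$. For $j\le B-2$, let $G_j$ be the average of the mixed predictors issued during block $j$.

**Fitting the Working Model.** For each $j\le B-2$ and each $\tau\in\{0,h,\dots,B^2h\}$, compute the catalytic mode with generator $G_j$ and weight $\tau$. Use blocks $j+1,\dots,B-1$ as the real data.

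**Choosing the Split and the Weight.** Mix these candidates by Bayes' rule along block $B$, starting from equal weights. Report the average $\hat g$ of the $h$ predictors so issued.

## Illustration

Compare a crude model having $C\approx0$ and $2n\Delta/p=9$ with an elaborate one having $C=p$ and $2n\Delta/p=1$. The criterion $C+n\Delta$ favors the elaborate model by a factor of three. Eq. 1 reverses the order: the guaranteed risks are $0.90$ and $0.93$ times that of maximum likelihood.

In general, one more nat of complexity pays only if it lowers $n\Delta$ by about $1+2n\Delta/p$. This agrees in direction with the advice in ref. 1 to keep the generator simple, although the experiment behind that advice lies outside our assumptions.

## Theoretical Properties

Proofs are in the Supporting Information. Throughout, $p\to\infty$.

**General Covariates.** The first result allows discrete or dependent covariates and an intercept.

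**Theorem 1.** *Suppose $p/n\to0$ and $\mathbb E\exp\{(w^\top x)^2/\kappa^2\}\le2$ for a constant $\kappa$ and all unit vectors $w$. If $B\to\infty$ slowly enough, then, uniformly over libraries and over $\|\beta\|\le R$,*

$$\mathbb E_\beta\,\ell(\hat g,\beta)\le\frac p{2n}\left[\inf_k\Big\{1-\frac{e^{-2C_k/p}}{1+2n\Delta_k/p}\Big\}+o(1)\right].$$

The usual recipe, which fits the simple model to all of the data, can lose the entire gain.

**Proposition.** *Under the conditions of Theorem 1, for each $\epsilon>0$ there are libraries of at most $2^{p/2}$ models, containing $f_0$, with the following property. Let $\beta=0$, select the generator by maximum likelihood, and use all $n$ observations for both the selection and the catalytic mode. With probability tending to one, the loss is at least $(1-\epsilon)p/(2n)$ for every $\tau\ge0$.*

For the same libraries with equal complexities, Theorem 1 gives risk at most $(1+o(1))p/(4n)$.

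**Proportional Dimension.** Now let $x\sim N(0,I_p)$ and $n/p\to\delta\in(0,\infty)$.

**Theorem 2.** *In this Gaussian setting, fix $0<\gamma_0<R$. For every sequence of libraries there is a predictor $\hat g$ such that, uniformly over $\gamma_0\le\|\beta\|\le R$,*

$$\mathbb E_\beta\,\ell(\hat g,\beta)\le\inf_k\mathcal R_{\|\beta\|}(C_k/p,\Delta_k)+o(1).$$

The proof applies the next result to a mixture of catalytic priors. It converts a large realized marginal likelihood into an accurate estimate, at a fixed $\beta$ and under any prior.

**Theorem 3.** *In the same Gaussian setting, fix $\gamma>0$, $D\ge0$, and $U$ with $\Psi(U)>\Gamma(D)$. For any sequence of proper priors with marginal likelihoods $m$, there is an estimator $\hat\beta$ such that, whenever $\|\beta\|\to\gamma$,*

$$\mathbf P_\beta\Big(\log\frac{\prod_if_\beta(y_i\mid x_i)}{m}\le pD,\quad\|\hat\beta-\beta\|^2>U\Big)\to0 .$$

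**Sharpness.** Neither Eq. 1 nor Eq. 3 can be improved.

**Theorem 4.** *Fix $c,\epsilon>0$. In each case below, there are libraries of at most $e^{cp}$ models for which the claim holds for all large $p$.*

1. *Under the conditions of Theorem 1, fix $d>0$. Every predictor has risk at least $(p/2n)\{1-e^{-2c}/(1+d)-\epsilon\}$ at some $\beta$ with $\|\beta\|\le R$ and $\min_k\Delta_k\le dp/(2n)$.*
2. *In the Gaussian setting, fix $\gamma>0$ and $0<\Delta<\Psi(\gamma^2)$. Every predictor has risk at least $\mathcal R_\gamma(c,\Delta)-\epsilon$ at some $\beta$ with $|\|\beta\|-\gamma|\le\epsilon$ and $\min_k\Delta_k\le\Delta$.*

## Discussion

In both regimes, the guarantee depends on a simple model through one number: its complexity plus the information still needed to correct its bias. That number is Eq. 2 when $p\ll n$, and $C+p\,\mathcal I(\delta,\Psi^{-1}(\Delta))$ in proportional dimension.

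The lower bounds concern the worst library, so a structured library can permit smaller risk. The procedure of Theorem 1 visits every library member. The predictor of Theorem 2 requires high-dimensional integration and is not itself a catalytic posterior. Open questions include (1) whether Eq. 3 can be attained by a practical method and (2) how the tradeoff changes when the covariate law is unknown and $p$ is comparable to $n$.

# Supporting Information Text

Section 1 proves Theorem 1 and the Proposition. Section 2 collects preliminary lemmas. Sections 3, 4, and 5 prove Theorems 3, 2, and 4, respectively. The symbol $\lesssim$ hides constants independent of $n$ and $p$.

We use one standard fact about mixtures (7, 8). If $q_i$ is the Bayes mixture of sequential predictors $q_i^k$ with initial weights $\pi_k$, the chain rule gives

$$\sum_{i<N}\mathbb E\ell(q_i,\beta)\le\log(1/\pi_k)+\sum_{i<N}\mathbb E\ell(q_i^k,\beta). \tag{S1}$$

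Since $\ell$ is convex in its first argument, averaging the $q_i$ aggregates $L$ fixed candidates with excess risk at most $(\log L)/N$.

## 1. General Covariates

**A. The Catalytic Mode.** Assume the conditions of Theorem 1. Let $\hat\theta$ be the catalytic mode based on $(g,\tau)$ and $N\le n$ observations, whose negative log likelihood is $L_N$. Put

$$H=\nabla^2A(\beta),\quad \xi=-\nabla L_N(\beta),\quad \zeta=\mathbb E[x\{g(1\mid x)-\mu(x^\top\beta)\}],\quad \theta^\circ=\frac{H^{-1}(\xi+\tau\zeta)}{N+\tau}.$$

The sub-Gaussian condition gives $I\lesssim H\preceq I/4$ and $\|\nabla^2A(\theta)-H\|\lesssim\|\theta-\beta\|$.

**Lemma 1.1.** *Fix $M\ge1$ and $\eta\in(0,1)$. There are $r\in(0,\eta]$ and $c_1>0$ such that, with probability $1-e^{-\Omega(n)}$:*

*(a) $\|\nabla^2L_N(\theta)-NH\|\le\eta n$ whenever $\|\theta-\beta\|\le r$.*

*(b) For all $(g,\tau)$ with $N+\tau\ge n/M$ and $\|\zeta\|\le c_1$, we have $\|\hat\theta-\beta\|\le r$ and $\|\hat\theta-\beta-\theta^\circ\|\le\eta\|\theta^\circ\|$.*

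*Proof.* Bernstein's inequality on a net of $9^p$ unit vectors gives, with the stated probability,

$$\|\nabla^2L_N(\beta)-NH\|\le\eta n/4,\qquad\Big\|\sum_ix_ix_i^\top\Big\|\le2n.$$

If $\vartheta$ is small enough, a further union bound gives $\|\sum_{i\in S}x_ix_i^\top\|\le\eta n/4$ for all sets with $|S|\le\vartheta n$.

For $\|\theta-\beta\|\le r$, at most $32nr^2/\eta^2$ indices have $|x_i^\top(\theta-\beta)|>\eta/4$. Choose $r$ so that this number is at most $\vartheta n$. Since $\mu'$ is bounded by one and is 1-Lipschitz, (a) follows.

For (b), apply (a) with a sufficiently small constant in place of $\eta$. On the ball of radius $r$ about $\beta$, the Hessian of the negative log posterior is then $(N+\tau)H$, up to a relative error as small as we wish. Its gradient at $\beta$ is $-(\xi+\tau\zeta)$. Another net argument gives $\|\xi\|\le c_1n/M$. For small $c_1$, convexity places the minimizer inside the ball, and the stationarity equation gives the claim. □

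**Lemma 1.2.** *Uniformly over fixed generators with $\Delta=\ell(g,\beta)\le Mp/n$, and over $N+\tau\ge n/M$,*

$$\mathbb E\ell(f_{\hat\theta},\beta)\le\frac{Np+2\tau^2\Delta}{2(N+\tau)^2}+o(p/n).$$

*Proof.* We first show that $\zeta^\top H^{-1}\zeta\le2\Delta(1+o(1))$. This is trivial if $\Delta=0$. Otherwise put $\lambda=\sqrt{2\Delta}$, take $w$ with $w^\top Hw=1$, and let

$$T=(w^\top x)\{y-\mu(x^\top\beta)\}\mathbf 1\{|w^\top x|\le\lambda^{-1/2}\}.$$

Apply $\log z\le z-1$ to $z=g(1-\lambda T)/f_\beta$. This gives

$$\Delta\ge\mathbb E_{f_\beta}\log(1-\lambda T)+\lambda\mathbb E_gT\ge-\tfrac12\lambda^2+\lambda w^\top\zeta-o(\lambda^2).$$

The last step uses $\mathbb E_{f_\beta}T=0$, $\mathbb E_{f_\beta}T^2\le1$, $|\lambda T|\le\sqrt\lambda$, and the sub-Gaussian tail. Hence $w^\top\zeta\le\lambda(1+o(1))$, as required.

On the event of Lemma 1.1, the loss is at most $(1+O(\eta))\,\theta^{\circ\top}H\theta^\circ/2$. Off that event, it is bounded. Since $\mathbb E\xi=0$ and $\operatorname{Cov}\xi=NH$, the result follows on letting $\eta\to0$. □

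**B. Proof of Theorem 1.** Fix $\epsilon\in(0,1)$ and a large $B$ depending only on $\epsilon$. Consider any $k$, and write $c=C_k/p$ and $d=2n\Delta_k/p$. The last block costs $O(\log B)/h=o(p/n)$, so it suffices to bound the expected loss of the best candidate.

If $e^{2c}(1+d)>1/\epsilon$, use $j=1$ and $\tau=0$. By Lemma 1.2, its risk is at most $(p/2n)\{B/(B-2)+o(1)\}$. This is within $2\epsilon\cdot p/2n$ of the claimed bound.

Otherwise define

$$1+d_*=e^{2c}(1+d+2\epsilon),\qquad l=\lfloor B/(d+\epsilon)\rfloor,\qquad l_*=\lfloor B/d_*\rfloor .$$

Both $d+\epsilon$ and $d_*$ lie in $[\epsilon,1/\epsilon+2]$, so the weights used below belong to the grid.

Since $2lh\Delta_k\le p$, Lemma 1.2 bounds the risk of the sequential predictor $(g_k,lh)$ at step $i$ by $p/\{2(i+lh)\}+o(p/n)$. By Eq. S1,

$$h\sum_{j\le B-2}\mathbb E\ell(G_j,\beta)\le\frac p2\{2c+\log(1+B/l)+o(1)\}.$$

As $B\to\infty$, the sum $2c+\log(1+B/l)$ tends uniformly to $2c+\log(1+d+\epsilon)$. Meanwhile $\sum_{j\le B-2}(j+l_*)^{-1}$ tends uniformly to the larger value $\log(1+d_*)$. Therefore some $j\le B-2$ satisfies

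$$\mathbb E\ell(G_j,\beta)\le p/(2\tau),\qquad \tau=(j+l_*)h .$$

Condition on the first $j$ blocks, and put $N=(B-1-j)h$. If $\ell(G_j,\beta)\le B^3p/n$, the candidate $(j,\tau)$ has conditional risk at most

$$\frac{Np+2\tau^2\ell(G_j,\beta)}{2(N+\tau)^2}+o(p/n).$$

If not, the candidate $(j,0)$ satisfies the same bound, because its risk is at most $p/(2N)+o(p/n)$ and $\tau/(N+\tau)\ge1/B$.

Taking expectations, the best candidate has expected loss at most $p/\{2(B-1+l_*)h\}+o(p/n)$. As $B\to\infty$, the ratio of the leading term to $p/2n$ tends uniformly to

$$\frac{d_*}{1+d_*}\le1-\frac{e^{-2c}}{1+d}+2\epsilon.$$

Letting $B\to\infty$ slowly completes the proof. □

**C. Proof of the Proposition.** At $\beta=0$, we have $H=I/4$. Put $z=2\xi/\sqrt{np}$. A second-moment calculation gives $\|z\|\to1$ in probability. Rescale parameters by $\vartheta=\theta\sqrt{n/(4p)}$. Uniformly over bounded $\vartheta$, Lemma 1.1(a) shows that the log likelihood ratio against zero is

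$$p\{z^\top\vartheta-\|\vartheta\|^2/2+o_P(1)\}.$$

The loss is $(p/2n)\{\|\vartheta\|^2+o(1)\}$.

Let the library contain $f_0$ and $\lfloor2^{p/2}\rfloor-1$ logistic models whose $\vartheta_k$ are independent and uniform on the sphere of radius $\sqrt2(1-\eta)$. A spherical cap of cosine $t\in(0,1)$ has measure $(1-t^2)^{p/2+o(p)}$. Hence some $\vartheta_k$ has cosine at least $1/\sqrt2-o_P(1)$ with $z$, and its likelihood exceeds that of $f_0$.

The selected model thus has $z^\top\vartheta\ge\|\vartheta\|^2/2-o_P(1)=(1-\eta)^2-o_P(1)$. By Lemma 1.1(b), the rescaled mode is $(nz+\tau\vartheta)/(n+\tau)+o_P(1)$, uniformly in $\tau$. Its inner product with $z$, and hence its norm, is at least $(1-\eta)^2-o_P(1)$. Take $\eta$ small and fix a library by Fubini's theorem. □

## 2. Preliminary Lemmas

**A. The Scalar Functions.**

**Lemma 2.1.** *We have $\Psi'=J/2$ and $0<J\le1/4$, and $uJ(u)$ is nondecreasing.*

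*Proof.* Represent the linear predictor as $W_{\gamma^2}$ for a Brownian motion $W$, and put $a=W_{\gamma^2-u}$. Given $y$, the process has drift $r_{\gamma^2-s}(y,W_s)$. By Itô's formula, this drift is a martingale with diffusion coefficient $\partial_ar$. All derivatives involved are bounded. Applying Itô's formula to $\log\bar f$ and to $r^2$ gives

$$\Psi'=J/2,\qquad -J'=\mathbb E(\partial_ar)^2.$$

In particular, $J\le J(0)=\mathbb E\mu'(\gamma Z)\le1/4$. Also $J>0$ because $r\ne0$.

We have $\partial_ar=\{\operatorname{Var}(W_{\gamma^2}\mid y,a)-u\}/u^2$, and $\bar f_u$ is log-concave in $a$. Hence $0\le-\partial_ar\le1/u$. The information identity $\mathbb E(-\partial_ar)=J$ now gives $-J'\le J/u$. □

It follows that $tuJ(u)+u/v$ is strictly increasing in $u$, so $u(t,v)$ is unique and continuous. The envelope theorem gives $\partial_t\mathcal I=\Psi(u(t,v))$, and $\partial_v\mathcal I>0$ for $t>0$. All of these functions are jointly continuous in $\gamma$ and their arguments.

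**B. A Good Predictor Reveals a Direction.** For a finite nonempty set $\mathcal L$ of unit vectors, define

$$\operatorname{err}(\beta,\mathcal L)=\min_{w\in\mathcal L}\{\|\beta\|^2-(w^\top\beta)^2\}.$$

We always take $\mathcal L$ closed under sign change. If $\mathcal L$ contains the direction of $\theta$, then $\operatorname{err}(\beta,\mathcal L)\le\|\beta-\theta\|^2$.

**Lemma 2.2.** *Let $x\sim N(0,I_p)$, and fix $R,\eta>0$. Every $g$ determines a set $\mathcal N(g)$ of unit vectors, of size bounded in terms of $R$ and $\eta$ only, such that*

$$\ell(g,\beta)\ge\Psi_{\|\beta\|}\big(\operatorname{err}(\beta,\mathcal N(g))\big)-\eta\qquad\text{for all }0<\|\beta\|\le R.$$

*Proof.* Mixing $g$ with a small multiple of a fair coin raises its loss by at most $\eta/3$. We may therefore assume that $\phi(x)=\operatorname{logit}g(1\mid x)$ is bounded by a constant $L$.

Identify the $j$th Hermite component of $\phi$ with a symmetric tensor $T_j$, so that $\sum_j\|T_j\|^2\le L^2$. View $T_j$ as a $p\times p^{j-1}$ matrix. For $1\le j\le j_0$, collect its left singular vectors with singular value above $\vartheta$. Their span $V$ has dimension at most $L^2/\vartheta^2$. Let $P$ be the projection onto $V$.

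Write $\beta=\gamma w$ with $\|w\|=1$. Let $c_j$ be the orthonormal Hermite coefficients of $\mu(\gamma\,\cdot)$. Then $|c_j|\le1$ and $\sum_jjc_j^2\le R^2$. Conditional expectation given $Px$ acts on the $j$th component as $P^{\otimes j}$. Telescoping gives

$$|\langle T_j,w^{\otimes j}-(Pw)^{\otimes j}\rangle|\le j\vartheta\qquad(j\le j_0).$$

Thus, with $\bar\mu=\mathbb E[\mu(x^\top\beta)\mid Px]$,

$$\big|\mathbb E[\phi\{\mu(x^\top\beta)-\bar\mu\}]\big|\le j_0^2\vartheta+LR/\sqrt{j_0}\le\eta/3$$

for suitable $j_0$ and $\vartheta$.

The expected log score of $g$ is $\mathbb E[\mu(x^\top\beta)\phi-\log(1+e^\phi)]$. Replace $\mu$ by $\bar\mu$ and maximize pointwise over $\phi$. The score of $g$ then exceeds that of the predictor $\bar\mu$ by at most $\eta/3$. That predictor has loss $\Psi_\gamma(\|\beta-P\beta\|^2)$. Since $\Psi$ is Lipschitz, a fine net of the unit sphere of $V$ completes the proof. If $V=\{0\}$, use any pair $\pm w$. □

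**C. Marginal Likelihoods.** For a prior $\nu$ with marginal likelihood $m_\nu$ on $n$ observations, let

$$K_\nu=\log\frac{\prod_if_\beta(y_i\mid x_i)}{m_\nu},\qquad D_\nu(\beta)=\mathbb E_\beta K_\nu,\qquad I_n(\nu)=\int D_\nu\,d\nu .$$

Then $I_n(\nu)$ is the mutual information between $\beta$ and the data, and $I_n(\nu)\le\int D_{\nu'}\,d\nu$ for every $\nu'$. Write $\nu_{\theta,v}=N(\theta,vI_p/p)$.

**Lemma 2.3.** *Suppose the covariates satisfy the sub-Gaussian condition.*

*(a) If $\nu$ is supported in a fixed ball, then $\operatorname{Var}_\beta K_\nu\lesssim n$ and $\|\nabla D_\nu\|\lesssim n$ on that ball.*

*(b) If $\nu=\nu_{\theta,v}$ with $v\lesssim\min(1,p/n)$, and $\beta\sim\nu$, then $\operatorname{Var}K_\nu\lesssim p$ uniformly in $\theta$. Moreover, $\|\nabla_\theta I_n(\nu_{\theta,v})\|\lesssim n$.*

*Proof.* Let $K^{-i}$ omit observation $i$, and put $s(\beta)^2=\mathbb E_\beta(K_\nu-K^{-i})^2$. The Efron–Stein inequality gives $\operatorname{Var}_\beta K_\nu\le ns^2$. Also,

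$$\nabla D_\nu=\sum_i\mathbb E_\beta\big[x_i\{y_i-\mu(x_i^\top\beta)\}(K_\nu-K^{-i})\big],$$

so $\|\nabla D_\nu\|\le ns$.

Let $\langle\cdot\rangle$ average over $\beta'$ from the posterior without observation $i$. Since $\log f(y\mid\cdot)$ is 1-Lipschitz,

$$|K_\nu-K^{-i}|\le\log\langle e^{|x_i^\top(\beta'-\beta)|}\rangle.$$

Integrating over $x_i$ first gives $s^2\lesssim\mathbb E\langle\|\beta'-\beta\|^2e^{O(\|\beta'-\beta\|^2)}\rangle$. This proves (a).

In (b), both $\beta$ and $\beta'$ have marginal law $\nu$, so $\int s^2d\nu\lesssim v$. The Gaussian Poincaré inequality gives $\operatorname{Var}K_\nu\lesssim nv+n^2v^2/p\lesssim p$. Finally, moving $\theta$ in a unit direction $w$ moves both the truth and the prior. The two contributions to the derivative of $I_n$ are at most $n\int s\,d\nu$ and $\sum_i\mathbb E|x_i^\top w|$. □

The mutual information formula of ref. 6, specialized to a normal prior and a logistic response, states the following. For Gaussian covariates, $n/p\to\delta$, and fixed $v\in(0,\gamma^2]$,

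$$I_n(\nu_{\theta,v})/p\to\mathcal I_\gamma(\delta,v)\qquad\text{when }\|\theta\|^2=\gamma^2-v. \tag{S2}$$

A rotation makes the coordinates of $\theta$ equal, so that the prior has identically distributed independent coordinates, as that result requires.

**Lemma 2.4.** *Let the covariates be Gaussian and $n/p\to\delta$. Fix $a\ge0$ and $v>0$ with $\gamma^2=a^2+v\le R^2$. For a unit vector $w$, let $\pi$ be the catalytic prior with generator $\bar f_v(\cdot\mid a\,x^\top w)$ and weight $p/\{vJ_\gamma(0)\}$. Write $\beta_\perp=\beta-(w^\top\beta)w$. If $\|\beta\|\le R$ and $(w^\top\beta,\|\beta_\perp\|)$ is within $\eta$ of $(a,\sqrt v)$, then, uniformly,*

$$K_\pi\le p\{\mathcal I_\gamma(\delta,v)+O(\eta)+o_P(1)\}.$$

*The constant in $O(\eta)$ depends only on $R$ and $\delta$.*

*Proof.* Write $A(\theta)=A_0(\|\theta\|)$. Gaussian integration by parts gives $A_0'(\gamma)=\gamma J(0)$ and $\mathbb E[xg(1\mid x)]=aJ(0)w$. Under $\pi$, the pair $(a',\rho)=(w^\top\theta,\|\theta_\perp\|)$ therefore has density proportional to $\rho^{-2}e^{-p\Phi}$, where

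$$\Phi=\frac{A_0(\sqrt{a'^2+\rho^2})-aJ(0)a'}{vJ(0)}-\log\rho .$$

This function is strictly convex and is stationary at $(a,\sqrt v)$. By Laplace's method, the pair concentrates there. The same is true under $\nu=\nu_{aw,v}$.

Condition both priors on the ball of radius $2R$, whose mass tends to one, and call the results $\pi'$ and $\nu'$. By rotational symmetry, $D_{\pi'}$ and $D_{\nu'}$ depend only on $(a',\rho)$. They are $O(p)$-Lipschitz by Lemma 2.3(a). At a point $\beta_0$ with coordinates $(a,\sqrt v)$, it follows that

$$D_{\pi'}(\beta_0)=I_n(\pi')+o(p)\le\int D_{\nu'}\,d\pi'+o(p)=I_n(\nu')+o(p).$$

Concavity of mutual information gives $I_n(\nu')\le(1+o(1))I_n(\nu)$. Now use Eq. S2, Lemma 2.3(a), and $K_\pi\le K_{\pi'}+o(1)$. □

## 3. From Marginal Likelihood to Estimation

**A. An Enlarged Experiment.** Fix $\gamma>0$, and let the covariates be Gaussian. The experiment $\mathcal E(t,s)$ consists of $\lfloor tp\rfloor$ logistic observations and an independent path

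$$Y_{s'}=s'\sqrt p\,\beta+W_{s'},\qquad0\le s'\le s,$$

where $W$ is a standard Brownian motion in $\mathbb R^p$.

A *code* $m$ is any probability density with respect to the law of the experiment at $\beta=0$. Put $K=\log\{(d\mathbf P_\beta/d\mathbf P_0)/m\}$. Replacing $m$ by $(m+1)/2$ raises $K$ by at most $\log2$, so we may assume $m\ge1/2$. A *list* is a randomized function of the data that returns at most $p^{O(1)}$ unit vectors.

Say that $\mathcal P(t,s;D,U)$ holds if every sequence of codes admits lists $\mathcal L$ such that

$$\mathbf P_\beta\big(K\le pD,\ \operatorname{err}(\beta,\mathcal L)>U\big)\to0\qquad\text{whenever }\|\beta\|\to\gamma .$$

**Proposition 3.1.** *For $T,v>0$, the property $\mathcal P(T,0;D,U)$ holds if $D<\mathcal I(T,v)$ and $U>u(T,v)$.*

To prove it, fix $\alpha\in(0,1)$. On the triangle $t,s\ge0$, $t+s\le T$, define

$$F(t,s)=\min_{u>0}\Big\{(1-\alpha)t\Psi(u)+\frac{su}2+\frac12\Big(\log\frac vu+\frac uv-1\Big)\Big\}.$$

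The minimizer $u_{t,s}$ solves $1/u=(1-\alpha)tJ(u)+s+1/v$. By Lemma 2.1, it is unique, continuous, nonincreasing in $t$, and bounded away from zero. We show that

$$\mathcal P(t,s;D,U)\text{ holds for all }D<F(t,s)\text{ and }U>u_{t,s}. \tag{S3}$$

The proof is by induction over multiples $t$ of a small step $\epsilon$ that divides $T$. Letting $\alpha\to0$ then gives the proposition.

**B. The Case $t=0$.** Here $F(0,s)=\frac12\log(1+sv)$ and $u_{0,s}=1/(1/v+s)$. The case $s=0$ is trivial. For $s>0$, martingale representation gives an adapted process $\theta_{s'}$ such that

$$m=\exp\Big\{\sqrt p\int_0^s\theta_{s'}^\top dY_{s'}-\frac p2\int_0^s\|\theta_{s'}\|^2ds'\Big\}.$$

Put $Q=\int_0^s\|\beta-\theta_{s'}\|^2ds'$. Then $K$ equals $pQ/2$ plus a local martingale with quadratic variation $pQ$. For any $\eta>0$, the exponential supermartingale gives

$$K\ge(1-\eta)pQ/2-(\log p)/\eta$$

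with probability at least $1-1/p$.

Take $\eta$ small. Outside this exceptional event, $K\le pD$ forces $Q$ to lie below $\log(1+sv)=\int_0^su_{0,s'}\,ds'$ by a fixed margin. Call $s'$ good if $\|\beta-\theta_{s'}\|^2\le u_{0,s'}$. The good times then have measure bounded away from zero.

Draw $p$ independent uniform times $s'\in[0,s]$, and list the directions of

$$\frac{(1/v+s')\theta_{s'}+(Y_s-Y_{s'})/\sqrt p}{1/v+s}.$$

Except with vanishing probability, one of these times is good. The increment $W_s-W_{s'}$ is independent of $\theta_{s'}$. Gaussian tail bounds show that, simultaneously at all sampled good times, the squared error is at most

$$\frac{(1/v+s')+(s-s')}{(1/v+s)^2}+o_P(1)=u_{0,s}+o_P(1).$$

This proves Eq. S3 at $t=0$.

**C. The Induction Step.** Assume Eq. S3 at $t$, and let $m$ be a code for $\mathcal E(t+\epsilon,s)$. Put

$$u=u_{t+\epsilon,s},\qquad u'=u_{t,s},\qquad\sigma=(1-\alpha)\epsilon J(u),\qquad D^-=F(t+\epsilon,s)-\epsilon\Psi(u).$$

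If $u\ge\gamma^2$, any list works, so suppose $u<\gamma^2$. The point $(t,s+\sigma)$ lies in the triangle, and $u_{t,s+\sigma}=u$. The definition of $F$ gives

$$F(t,s)\ge F(t+\epsilon,s)-(1-\alpha)\epsilon\Psi(u'),$$

$$F(t,s+\sigma)=F(t+\epsilon,s)-(1-\alpha)\epsilon\Psi(u)+\sigma u/2 .$$

For small $\epsilon$, uniformly over the triangle, $(1-\alpha)\Psi(u')<\Psi(u)$ and $J(u)(u'-u)<2\alpha\Psi(u)$. It suffices to treat $U\in(u,\gamma^2)$ arbitrarily close to $u$. We can then choose $U'>\max(u',U)$ arbitrarily close to $u'$ such that

$$D^-<F(t,s),\qquad D^-+\sigma U'/2<F(t,s+\sigma). \tag{S4}$$

Fix $D<F(t+\epsilon,s)$. We construct three lists.

***C.1. The last block.*** Let $m^-$ be the marginal of $m$ on $\mathcal E(t,s)$, with log ratio $K^-$. Factor $m/m^-$ sequentially over the remaining $\epsilon p+O(1)$ observations into covariate factors and response predictors $q_i(y\mid x)$. The product of the covariate factors has mean one under $\mathbf P_\beta$, so its logarithm is at most $\log p$ with probability tending to one.

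Put $\tilde q_i=(1-\eta)q_i+\eta/2$. The terms $\log(f_\beta/\tilde q_i)$ have bounded conditional variances. Hence

$$K-K^-\ge\sum_i\ell(\tilde q_i,\beta)-O(\eta p)-o_P(p).$$

Let $\mathcal L_1=\bigcup_i\mathcal N(\tilde q_i)$. Since $D<D^-+\epsilon\Psi(U)$, Lemma 2.2 with small $\eta$ gives

$$\mathbf P_\beta\big(K\le pD,\ \operatorname{err}(\beta,\mathcal L_1)>U,\ K^->pD^-\big)\to0. \tag{S5}$$

By Eq. S4 and the induction hypothesis for $m^-$, there is a list $\mathcal L^-$, based on $\mathcal E(t,s)$, with

$$\mathbf P_\beta\big(K^-\le pD^-,\ \operatorname{err}(\beta,\mathcal L^-)>U'\big)\to0. \tag{S6}$$

***C.2. A code for a longer path.*** Suppose for the moment that the path were observed up to time $s+\sigma$. Put $a'=\sqrt{(\gamma^2-U')_+}$. Multiply $m^-$ by the average, over $w\in\mathcal L^-$, of the likelihood ratio of the new increment at the parameter $a'w$. Averaging over the randomization of $\mathcal L^-$ gives a code $m'$ for $\mathcal E(t,s+\sigma)$. By Markov's inequality, this last averaging costs at most $\log p$ with probability at least $1-1/p$.

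If $\operatorname{err}(\beta,\mathcal L^-)\le U'$, some $w\in\mathcal L^-$ has $\|\beta-a'w\|^2\le U'+o(1)$. The log ratio for $m'$ is then at most $K^-+p\sigma U'/2+o_P(p)$. By Eq. S4 and the induction hypothesis for $m'$, there is a list $\mathcal L'$ for which the event

$$\mathcal B=\{K^-\le pD^-,\ \operatorname{err}(\beta,\mathcal L^-)\le U',\ \operatorname{err}(\beta,\mathcal L')>U\}$$

has vanishing probability in $\mathcal E(t,s+\sigma)$.

***C.3. Simulating the longer path.*** The missing increment is $\sqrt\sigma$ times a $N(\sqrt{\sigma p}\,\beta,I_p)$ vector. We imitate that vector using the last block. For $w\in\mathcal L^-$ and $i$ in the block, put

$$r_i=r_U\big(y_i,\sqrt{\gamma^2-U}\,x_i^\top w\big),\qquad V_w=(I-ww^\top)\frac{\sum_ir_ix_i}{(\sum_ir_i^2)^{1/2}} .$$

Draw an independent $G\sim N(0,I_p)$. For $\lambda\in\{0,1/p,\dots,1\}$ and $b\in\{0,1,\dots,p\}$, set

$$Z_{w,\lambda,b}=\lambda V_w+\sqrt{1-\lambda^2}\,(I-ww^\top)G+(b+w^\top G)w .$$

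Extend the path with increment $\sqrt\sigma Z_{w,\lambda,b}$ and an independent Brownian bridge, and apply $\mathcal L'$. Let $\mathcal L_2$ be the union of the resulting lists over $(w,\lambda,b)$. Our final list is $\mathcal L=\mathcal L_1\cup\mathcal L^-\cup\mathcal L_2$. It has polynomial size and does not depend on $\beta$.

***C.4. Synthesis.*** Suppose $K\le pD$ and $\operatorname{err}(\beta,\mathcal L)>U$. By Eqs. S5 and S6, we may assume

$$K^-\le pD^-,\qquad U<\operatorname{err}(\beta,\mathcal L^-)\le U'.$$

Condition on $\mathcal E(t,s)$ and $\mathcal L^-$, subject to these inequalities. The last block remains independent of the conditioning. Take the best $w\in\mathcal L^-$ with $w^\top\beta\ge0$. Write $\beta=(w^\top\beta)w+\rho w_\perp$, where $w_\perp$ is a unit vector orthogonal to $w$ and $\rho^2\in(U,U']$.

The $r_i$ are independent of the covariate components orthogonal to $w$ and $w_\perp$. Therefore

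$$V_w=\chi w_\perp+G_\perp,\qquad\chi=\frac{\sum_ir_i\,x_i^\top w_\perp}{(\sum_ir_i^2)^{1/2}},$$

where $G_\perp$ is exactly standard normal on the orthogonal complement of these two directions and is independent of $\chi$. The law of large numbers gives, uniformly,

$$\frac{\chi}{\rho\sqrt{\epsilon p}}=\frac{\mathbb E[r_i\,x_i^\top w_\perp]}{\rho\sqrt{\mathbb Er_i^2}}+o_P(1).$$

The ratio on the right is continuous in $(U,w^\top\beta,\rho)$. When $\|\beta\|=\gamma$ and $\rho^2=U$, it equals $\sqrt{J(U)}$, because then

$$\mathbb E[x_i^\top w_\perp\mid y_i,x_i^\top w]=\sqrt U\,r_i.$$

By uniform continuity, we may have chosen $\epsilon$ so small, once for the whole triangle, that the ratio exceeds $\sqrt{(1-\alpha/2)J(u)}$.

Recall that $\sigma=(1-\alpha)\epsilon J(u)$. With probability tending to one, there are thus grid values, measurable with respect to $\chi$ and the conditioning, such that

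$$|\lambda\chi-\rho\sqrt{\sigma p}|\le1,\qquad|b-\sqrt{\sigma p}\,w^\top\beta|\le1,\qquad\lambda\le\lambda_0(\alpha)<1 .$$

Given $\chi$, the vector $Z_{w,\lambda,b}$ is normal with mean $\lambda\chi w_\perp+bw$ and covariance $I-\lambda^2w_\perp w_\perp^\top$. Its density ratio to $N(\sqrt{\sigma p}\,\beta,I_p)$ involves only two coordinates and has a bounded second moment.

If $\operatorname{err}(\beta,\mathcal L)>U$, this simulated data set lies in $\mathcal B$. By the Cauchy–Schwarz inequality, that has probability $O(\mathbf P_\beta(\mathcal B)^{1/2})+o(1)$, which tends to zero. This proves Eq. S3 and Proposition 3.1. □

**D. Proof of Theorem 3.** By continuity, choose $T<\delta$, $v$, $D_1>D$, and $U_1<U$ such that $D_1<\mathcal I(T,v)$ and $U_1>u(T,v)$. The marginal likelihood of the first $\lfloor Tp\rfloor$ observations defines a code. By Markov's inequality, its log ratio exceeds that of the full sample by at most $\log p$, with probability at least $1-1/p$. Proposition 3.1 supplies a list for $(D_1,U_1)$.

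Select the listed vector $\hat w$ that maximizes $\sum_i(y_i-\frac12)x_i^\top w$ over the remaining observations. The summands are sub-Gaussian with mean $J_{\|\beta\|}(0)\,w^\top\beta$, and the list has polynomial size. Hence $\hat w^\top\beta$ is within $o_P(1)$ of the best value in the list. Take $\hat\beta=\sqrt{(\gamma^2-U_1)_+}\,\hat w$. □

## 4. Proof of Theorem 2

Let $D(\beta)$ be the infimum over $k$ of the argument of $\Gamma$ in Eq. 3, with $\gamma=\|\beta\|$. We must attain risk $\Gamma_{\|\beta\|}(D(\beta))+o(1)$. Set aside $\lceil\sqrt n\rceil$ observations and fix $\eta>0$.

Add a fair coin to the library with weight $1/2$, and halve the other weights. Its bias is $\Psi(\gamma^2)$, so it accounts for the second term of the minimum in Eq. 3. Take a finite $\eta$-net of pairs $(a,\sqrt v)$ in

$$\{a\ge0,\ v>0,\ \gamma_0^2\le a^2+v\le R^2\}.$$

Let $\Pi$ mix the catalytic priors of Lemma 2.4 over $k$ with the library weights, and uniformly over $w\in\mathcal N(g_k)$ and this net. Lemmas 2.2 and 2.4 and uniform continuity give a positive $\omega=\omega(\eta)$, tending to zero with $\eta$, such that

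$$\sup_\beta\mathbf P_\beta\big(K_\Pi>p\{D(\beta)+\omega\}\big)\to0 .$$

The pairs $(\|\beta\|,D(\beta))$ lie in a fixed compact set. At each point $(\gamma,D)$ of this set, apply Theorem 3 to $\Pi$, with threshold $D+2\omega$ and with $\Psi_\gamma(U)=\Gamma_\gamma(D+2\omega)+\eta$.

Its conclusion holds along every sequence with $\|\beta\|\to\gamma$. The point therefore has a neighborhood, of radius at most $\omega$, on which $\mathbf P_\beta(\|\hat\beta-\beta\|^2>U)\le\eta$ for all large $p$. A finite subcover gives finitely many estimators.

For each estimated direction $\pm w$, form the candidates $\bar f_v(\cdot\mid a\,x^\top w)$, with $(a,\sqrt v)$ in the net. Use any direction if the estimate is zero. At the exact values $a=w^\top\beta$ and $v=\|\beta_\perp\|^2$, the loss is

$$\Psi_{\|\beta\|}(\|\beta_\perp\|^2)\le\Psi_{\|\beta\|}(\|\hat\beta-\beta\|^2).$$

The losses of the candidates are bounded and uniformly continuous in $(a,\sqrt v)$. Aggregate the candidates on the reserved observations using Eq. S1. The risk is at most $\Gamma_{\|\beta\|}(D(\beta))+o(1)$, plus a term that vanishes with $\eta$ uniformly in $\beta$. Let $\eta\to0$ slowly. □

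## 5. Proof of Theorem 4

**A. Information in Case 1.** Suppose $\|\theta\|\to0$, $v\asymp p/n$, and $N\asymp n$. Put $s=Nv/(4p)$. We claim that

$$I_N(\nu_{\theta,v})=\frac p2\log(1+s)+o(p). \tag{S7}$$

The expected Fisher information of the posterior has trace at most $p^2/v+Np/4$. Stam's inequality (13) says that a density on $\mathbb R^p$ with Fisher information trace $\mathcal J$ has entropy at least $(p/2)\log(2\pi ep/\mathcal J)$. With Jensen's inequality, this gives the upper bound in Eq. S7 for every $\theta$, without a remainder.

For the lower bound, use the estimator

$$\theta+\frac{4s}{N(1+s)}\sum_{i\le N}x_i\{y_i-\mu(x_i^\top\theta)\}.$$

Given $\beta$, the sum has mean $N\{I/4+O(\|\theta\|+\|\beta\|)\}(\beta-\theta)$ and total variance at most $Np(1/4+o(1))$. The Bayes squared error is therefore at most $(1+o(1))v/(1+s)$. The Gaussian maximum-entropy bound gives the lower bound.

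**B. A Random Library.** Choose $v<v_1$ and a center $\theta_0$ as follows.

- In case 1, take $\theta_0=0$, $v=4d'p/n$, and $v_1=4d_1p/n$, where $0<d'<d$ and $1+d_1<e^{2c}(1+d')$.
- In case 2, take $0<v<\Psi^{-1}(\Delta)$ and $v_1<\gamma^2$ with $\mathcal I(\delta,v_1)<c+\mathcal I(\delta,v)$. Take $\|\theta_0\|^2=\gamma^2-v_1$.

Draw $L=\lfloor e^{cp}\rfloor$ independent centers $\theta_k\sim\nu_{\theta_0,v_1-v}$. Let $g_k=f_{\theta_k}$ in case 1 and $g_k=\bar f_v(\cdot\mid x^\top\theta_k)$ in case 2. Consider the prior $\nu_*=L^{-1}\sum_k\nu_{\theta_k,v}$. Its average over libraries is $\bar\nu=\nu_{\theta_0,v_1}$.

Let $S$ be the set of $\beta$ allowed in the theorem. Then $\mathbb E\nu_*(S)\to1$. In case 1, this follows from $\ell(f_\theta,\beta)\le\|\beta-\theta\|^2/8$. In case 2, under the $k$th component,

$$(\|\theta_k\|^2,\ \theta_k^\top\beta,\ \|\beta\|^2)\to(\gamma^2-v,\ \gamma^2-v,\ \gamma^2)$$

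in probability, so $\Delta_k\to\Psi(v)<\Delta$.

**C. The Data Cannot Resolve the Library.** Take $N=\lfloor(1+\eta)n\rfloor$ observations. Let $m_k$, $m_*$, and $\bar m$ be the marginal likelihoods under $\nu_{\theta_k,v}$, $\nu_*$, and $\bar\nu$. Generate the data from the first component, and put

$$\iota=\log(m_1/\bar m)=K_{\bar\nu}-K_{\nu_{\theta_1,v}}.$$

By Lemma 2.3(b) and Eq. S7 or S2, $\iota/p$ converges in $L^1$ to a constant. For small $\eta$, our choices make this constant less than $c$. Jensen's inequality over the other centers, as in soft covering (18), gives

$$\mathbb E\,\mathrm{KL}(m_*,\bar m)\le\mathbb E\log(1+e^\iota/L)\le\log2+\mathbb E(\iota-\log L)_+=o(p).$$

At each sample size, $\mathbb EI(\nu_*)=I(\bar\nu)-\mathbb E\,\mathrm{KL}(m_*,\bar m)$. Hence

$$\mathbb E\{I_N(\nu_*)-I_n(\nu_*)\}\ge I_N(\bar\nu)-I_n(\bar\nu)-o(p).$$

Let $\nu_S$ be $\nu_*$ conditioned on $S$. At either sample size, the chain rule gives

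$$0\le I(\nu_*)-\nu_*(S)I(\nu_S)\le\log2+\frac N8\int_{S^c}\|\beta-\theta_0\|^2d\nu_* .$$

The right side has expectation $o(p)$. Some library therefore satisfies

$$I_N(\nu_S)-I_n(\nu_S)\ge I_N(\bar\nu)-I_n(\bar\nu)-o(p).$$

The increment $I_{i+1}(\nu_S)-I_i(\nu_S)$ is the Bayes predictive risk with $i$ observations, and it is nonincreasing in $i$. The maximum risk over $S$ of any predictor based on $n$ observations is thus at least

$$\frac{I_N(\bar\nu)-I_n(\bar\nu)-o(p)}{N-n}.$$

Let $p\to\infty$ and then $\eta\to0$. In case 1, the ratio of this bound to $p/2n$ tends to $d_1/(1+d_1)$. In case 2, the bound tends to $\partial_t\mathcal I(\delta,v_1)=\Psi(u(\delta,v_1))$. By the choice of $(d',d_1)$ or $(v,v_1)$, these limits can be made arbitrarily close to $1-e^{-2c}/(1+d)$ and $\mathcal R_\gamma(c,\Delta)$, respectively. □
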